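# A Second Look: Memoryless Coupling and the Exact Worst-Case Bandwidth Cost of Black-Box Protocol Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

An engineered sender can beat a learned one at the same bit budget, and recent experiments find the largest gap under partial physical coupling. We determine how many extra bits close such a gap in the worst case over tasks. In our model a sender observes a state $X$ with $n$ coordinates, and a receiver senses $Y$ through a known, finite, memoryless coupling. The reward is an arbitrary bounded function of the state and the receiver's action. The learner accesses the task only through an exact single-agent planner.

The answer is governed by
$$\Gamma=I(X_1;Y_1'\mid Y_1),$$
the information in a second, conditionally independent reading $Y'$ of the receiver's sensor. With $2^{2^{n\theta+o(n)}}$ planner calls, matching every engineered one-way protocol of rate $0<R\le H(X_1|Y_1)$ takes one-way rate exactly
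$$R+\min\{\Gamma,\ (H(X_1|Y_1)-R-\theta)_+\}.$$
The lower bound uses no complexity assumption. Whenever $\Gamma>0$, there are tasks that two engineered bits solve, but on which no learner with $2^{\mathrm{poly}(n)}$ calls and $n\Gamma-O(\sqrt{n\log n})$ bits beats silence by more than $o(1)$. We also characterize the price of matching short engineered messages when the learned protocol may be two-way. In both cases, short protocols can be discovered at no extra rate exactly when the sender knows the receiver's posterior belief.

## 1 Introduction

A robot that can feel what its partner is doing needs to be told less. Coding theory says how much less, provided that someone designs the code. When the agents must learn the code, they may be unable to realize the saving.

Chauhan and Bera (2026) measured a shortfall of this kind. At two bits per decision, their engineered sender led their learned one by $0.017$ in success rate without coupling, by $0.374$ under partial coupling, and by nothing under rigid coupling. Starting from an engineered receiver removed most of the middle gap. Their theorems describe optimal protocols and do not say why learning should be hardest in the middle. They name other learners and longer training as the main open item.

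We call the additional rate that a learner needs to match an engineered protocol the *price of discovery*. We ask for this price as a function of the coupling, taking the best learner and the worst task.

**What the theory adds to the experiment.** An experiment can show that one optimizer fails at one budget. We grant the learner unlimited computation and an exact solver for single-agent problems, and then prove matching upper and lower bounds. The results concern a single communication phase, a finite memoryless coupling, and a sensor that affects the reward only through the receiver's choice of action.

**Contributions:**

1. **A coding theorem for discovery** (T1, Section 3.1). For every such coupling we find the exact trade-off between engineered rate, learned rate and training budget.
2. **A sharp threshold for short messages** (T2, Section 3.1). To match a two-bit protocol, $n\Gamma+O(\sqrt{n\log n})$ bits always suffice. Slightly fewer can be worth no more than silence.
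3. **Two-way protocols** (T3, Section 3.1). For short engineered messages, the price becomes the information cost of agreeing on a simulated sensor reading. Interaction can lower a positive price but cannot remove it.
4. **Coupling as the only variable** (Section 4.2). On one fixed task distribution, changing only the sensor moves the gap from zero to a peak and back to zero.

## 2 Related work

**Learning to communicate.** Eccles et al. (2019) describe failed emergence as a joint exploration problem. Liu et al. (2026) give planning and learning algorithms under conditions on the information structure. When the receiver has no observation of its own, Ananthakrishnan et al. (2026) reduce protocol design to submodular maximization and obtain the optimal efficient approximation factor $1-1/e$. We use the same submodularity. Our question is what it costs to recover that structure when the receiver has a private sensor.

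**The closest result, and what it leaves open.** Bedaywi et al. (2026) study explicitly given games with normalized rewards, in which the action is determined by the transcript. They match a $k$-bit protocol to within $\epsilon$ in polynomial time using $2^{O(k)}/\epsilon^2$ bits. They also show that exact optimality requires an exponential blow-up unless P = NP. These bounds do not depend on the coupling. Applying their algorithm to a receiver who acts on private information can add the logarithm of the number of actions to $k$. Our access model is different, and neither result contains the other. Our overhead is additive, independent of the number of actions, and tight for each coupling separately.

**Coding with side information.** Slepian and Wolf (1973) and Wyner and Ziv (1976) give the rates of designed codes. Steinberg (2009) adds the requirement that the encoder can reproduce the decoder's output, and Lapidoth et al. (2013) relax it. Our lower bound shows that black-box learning can force this requirement when nobody has imposed it.

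**Borrowed tools.** Ghazi et al. (2016) have the sender simulate samples of the receiver's input, in a problem about uncertain context. Our first learner combines that idea with the Poisson matching lemma (Li and Anantharam, 2021) and greedy maximization (Nemhauser et al., 1978). Lower bounds against optimization oracles appear in Hazan and Koren (2016). Our subsampling argument is in the spirit of sample compression (Littlestone and Warmuth, 1986). T3 uses the direct-sum embedding of Braverman and Rao (2011).

## 3 Method

### 3.1 Setting and theory

A *coupling* is a law $p$ on a finite product alphabet, with null letters removed. The sender sees $X\in\mathcal X$ and the receiver sees $Y\in\mathcal Y$, where $(X,Y)\sim P=p^{\otimes n}$. A *second look* $Y'$ is drawn from $P(\cdot|X)$, independently of $Y$ given $X$. Logarithms are binary unless written $\ln$. Put
$$H_0=H(X_1|Y_1),\qquad \Gamma=I(X_1;Y_1'|Y_1)=I(X_1;Y_1)-I(Y_1;Y_1').$$

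A *task* is a finite action set $\mathcal A$ and a reward $r:\mathcal X\times\mathcal A\to[0,1]$. The reward need not decompose over coordinates, and an action may stand for a whole trajectory.

A *one-way protocol* with $K$ messages is a pair $f:\mathcal X\to[K]$, $g:[K]\times\mathcal Y\to\mathcal A$. Its value is $\mathbb E\,r(X,g(f(X),Y))$, and its rate is $(\log K)/n$. The best such value, $V(K)$, is the engineered reference. Silence has value $V(1)$.

A *learner* is a randomized procedure that knows $P$ and $\mathcal A$ and outputs a protocol. It learns about $r$ through *planner calls*. In a call it submits any real-valued score $\Phi(a,r(\cdot,a))$. It receives a maximizing action, with ties broken by a fixed order, together with that action's entire reward profile $r(\cdot,a)$.

We summarize the theorems here. Appendix A gives the full statements and Appendix B the proofs.

**T1: The Discovery Rate.** With $2^{2^{n\theta+o(n)}}$ calls, the least one-way rate that matches engineered rate $R\in(0,H_0]$ on all tasks is $R+\min\{\Gamma,(H_0-R-\theta)_+\}$.

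**T2: The Threshold for Short Messages.** If $\Gamma>0$, matching a fixed alphabet of $K\ge2$ messages on all tasks with $2^{\mathrm{poly}(n)}$ calls takes $n\Gamma\pm O(\sqrt{n\log n})$ one-way bits.

**T3: Two-Way Discovery.** If the engineered alphabet grows but has rate zero, the two-way price for learners with $2^{\mathrm{poly}(n)}$ calls is an information complexity $\Gamma_\leftrightarrow\le\Gamma$. Both quantities vanish exactly when the receiver's posterior is a function of the sender's observation.

### 3.2 Arenas: one shared dictionary among local ones

The hard tasks are built from *cells* $S_z\subseteq\mathcal X$, $z\in\mathcal Z$. Each cell has $L$ *dictionaries* $d_{z,\ell}:\mathcal X\to[K]$. An action names a cell, a dictionary and a word, and its reward is
$$r(x,(z,\ell,k))=\mathbf 1[x\in S_z]\;\mathbf 1[d_{z,\ell}(x)=k].\tag{1}$$

In the *decoy task*, all entries of all dictionaries are independent and uniform. The *planted task* is obtained by drawing one more uniform dictionary $d^\star$ and independent uniform indices $\ell_z$, and replacing every $d_{z,\ell_z}$ by $d^\star$.

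On the planted task, the engineered sender transmits $d^\star(X)$. The receiver uses its sensor to choose a cell $z$ and plays $(z,\ell_z,d^\star(X))$. This succeeds whenever $X\in S_z$. The sender does not need to know which cell was chosen.

### 3.3 Rate and query accounting

Every protocol is charged for its whole message alphabet. Stochastic policies need no separate treatment, since a learner can sample their coins once and output a deterministic protocol with the same expected value.

We call a learner *efficient* if it makes $2^{\mathrm{poly}(n)}$ calls. This includes every polynomial in the number of states. One training episode costs one call, and an exact receiver best response costs one call per message and observation. The lower bounds therefore apply to episodic reinforcement learning, whatever its architecture or auxiliary losses.

The upper bounds use only scores of the form $\sum_x w(x)(r(x,a)-v(x))_+$ with $w\ge0$. These are expected-reward problems with a shaped reward.

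### 3.4 Controls

The model excludes three other explanations of the gap.

- **The bit budget suffices.** Each hard task comes with an engineered protocol of value $1-o(1)$.
- **Single-agent control is solved.** The planner returns exact optima.
- **A large action set is not enough to cause the gap.** The upper bounds do not depend on $|\mathcal A|$, and the price is zero whenever $\Gamma=0$.

## 4 Results

### 4.1 The price of discovery by coupling regime

| Receiver's sensor | $\Gamma$ |
|---|---|
| independent of the state | $0$ |
| sees each coordinate with probability $c$ | $c(1-c)H(X_1)$ |
| sees uniform bits, each flipped with probability $q$ | $h_2(2q(1-q))-h_2(q)$ |
| sees a fixed function of each coordinate | $0$ |
| sees the state | $0$ |

Here $h_2$ is binary entropy. A second look tells the receiver nothing if the sensor is useless, and nothing if it is perfect. The price therefore vanishes at both ends of the coupling axis.

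Partial information alone does not create a price. In the second row, suppose the sender is also shown which coordinates were seen. The receiver's observation is unchanged, but it is now a function of the sender's, so $\Gamma$ drops to zero.

Longer training does not lower the worst-case rate until it is doubly exponential. By T1, the price stays at $\Gamma$ for all $\theta\le H_0-R-\Gamma$.

### 4.2 One task across all couplings

Let $X$ be uniform on $\{0,1\}^n$, and let the receiver see each coordinate with probability $c$. For each $c_0\in(0,1)$, Corollary T2.C gives one task distribution, independent of $c$, on which
$$\text{engineered rate}=(c_0-c)_+,\qquad\text{efficiently learnable rate}=c_0(1-c).$$
Coupling helps both teams, but up to $c_0$ it helps the engineered team faster. The gap $\min(c,c_0)-cc_0$ is zero at $c=0$ and $c=1$, and peaks at $c=c_0$.

### 4.3 A warm start removes the price

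Given the engineered receiver $g$, a learner reads the profiles of its actions in $K|\mathcal Y|$ calls. The sender $f(x)\in\arg\max_m\mathbb E[r(x,g(m,Y))\mid X=x]$ then attains at least the engineered value with the same $K$ messages. The hard tasks thus show the same contrast between cold and warm starts that Chauhan and Bera observed.

### 4.4 What a learnable code must carry

On the planted task, a learner almost never encounters the shared dictionary (Lemma 3). Without it, a protocol can beat guessing in only two ways (Lemma 5). Either the receiver learns the state almost completely, or the sender can predict the receiver's action up to a short list. The first costs rate $H_0-\theta$, and the second costs $R+\Gamma$.

The learner that attains $R+\Gamma$ is simple. It trains a menu of actions for every possible sensor reading. The sender then simulates a reading, conveys it, and names the best item on its menu. The receiver uses its real reading only to decode the simulated one.

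## 5 Discussion and limitations

- **The law is a worst case over tasks.** A particular task can be much easier. We do not claim that this mechanism causes the MuJoCo gap of Chauhan and Bera, whose hidden variable has only four values.
- **Access is black-box.** The planner scores one action at a time. A learner that inspects the program defining the task is outside the model.
- **The sensor does not enter the reward.** The second-look learner relies on this when it substitutes $Y'$ for $Y$.
- **There is one communication phase.** We do not treat closed-loop problems in which actions change later observations.
- **The coupling is known, finite and memoryless.** The guarantee (2) below holds for any finite joint law, but the matching converse uses independence across coordinates.

## 6 Conclusion

For black-box learners under memoryless coupling, the worst-case cost of discovering a protocol has an exact value in bits. Short of conveying the state, an efficient one-way learner pays $I(X_1;Y_1'|Y_1)$ per coordinate beyond the engineered rate. The formula suggests a direct experiment: keep the receiver's sensor fixed, and vary only how much of its reading the sender can see.

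## LLM Disclosure

This paper, including its proofs, was produced by a language model. It reports no new experiments, and the proofs have not been machine-checked.

## Appendix A. Theorem statements

The model is that of Section 3.1, with $p$ fixed and $n\to\infty$. A sequence of learners *matches* $K=K_n$ if its expected value is at least $V(K)-o(1)$, uniformly over tasks.

**T1 (discovery rate).** *Let $0<R\le H_0$, $\theta\ge0$ and $K=\lceil2^{nR}\rceil$. Let $D(R,\theta)$ be the infimum of the $R'$ for which some sequence of learners makes at most $2^{2^{n\theta+o(n)}}$ calls, outputs one-way protocols with at most $2^{nR'}$ messages, and matches $K$. Then*
$$D(R,\theta)=R+\min\{\Gamma,\ (H_0-R-\theta)_+\}.$$
*Rates above $D(R,0)$ are attained with $2^{O(n)}$ calls. At rates below $D(R,\theta)$, every learner within the call budget has expected value $o(1)$ on some task with $V(K)=1-o(1)$.*

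**T2 (short messages).** *Let $\Gamma>0$, and fix $K\ge2$ and $0<\theta<H_0-\Gamma$. There is a constant $C$ such that the following hold for large $n$.*

**T2.A.** *A learner with $2^{O(n)}$ calls and $n\Gamma+C\sqrt{n\log n}$ one-way bits matches $K$.*

**T2.B.** *There is a distribution over tasks with rewards in $\{0,1\}$, each with $V(K)=1-o(1)$ and $V(1)\ge1/K-o(1)$, on which every learner with at most $2^{2^{n\theta}}$ calls and $n\Gamma-C\sqrt{n\log n}$ one-way bits has expected value at most $1/K+o(1)$.*

The range of $\theta$ is nonempty. Indeed $H_0-\Gamma=H(X_1|Y_1,Y_1')$, and with positive probability both looks return the same ambiguous reading.

**Corollary T2.C (one task distribution).** *Let $X$ be uniform on $\{0,1\}^n$, with each coordinate shown to the receiver independently with probability $c$ and erased otherwise. For each $c_0\in(0,1)$ there is a task distribution, independent of $c$, with the following property. For every $c\in[0,1]$, the infimum one-way rate giving expected value $1-o(1)$ is $(c_0-c)_+$ for engineered protocols and $c_0(1-c)$ for efficient learners.*

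A *two-way protocol* of rate $R'$ is a deterministic binary communication tree of depth at most $nR'$. Afterwards the receiver acts on $Y$ and the transcript $\Pi$.

A *conversation* about one pair $(X_1,Y_1)$ is a finite sequence $U=(U_1,\dots,U_m)$ of finite-valued messages. The agents alternate, each using its own observation, its private coins and the earlier messages. By the rectangle property, each message is independent of the listener's observation given the speaker's observation and the earlier messages. Define
$$\Gamma_\leftrightarrow=\inf\ \big[I(X_1;U|Y_1)+I(Y_1;U|X_1)\big],$$
where the infimum is over conversations for which some function $Z$ of $U$ satisfies $(X_1,Z)\sim p$. Announcing $Y_1'$ or $Y_1$ shows that $\Gamma_\leftrightarrow\le\min\{\Gamma,H(Y_1|X_1)\}$.

**T3 (two-way discovery).** *Let $K\to\infty$ with $\log K=o(n)$. The infimum rate at which efficient learners that output two-way protocols match $K$ is $\Gamma_\leftrightarrow$. Moreover, the following are equivalent:*

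1. *$\Gamma_\leftrightarrow=0$;*
2. *the posterior $p(\cdot|Y_1)$ is almost surely a function of $X_1$;*
3. *$\Gamma=0$.*

## Appendix B. Proofs

### B.1 Two known tools

We include short proofs of the forms we need.

**Lemma 1 (Poisson matching).** *Let $(X,Y)$ have any finite joint law. Let a finite-valued $U\sim q(\cdot|X)$ be independent of $Y$ given $X$, and put $\bar q(u|y)=\Pr[U=u|Y=y]$. With shared randomness and $J$ messages, the sender can generate $U$ and the receiver can recover it with error probability at most*
$$\mathbb E\min\Big\{1,\frac{q(U|X)}{J\,\bar q(U|Y)}\Big\}.$$

*Proof.* The agents share independent unit exponentials $E_{u,j}$, $j\in[J]$. Fix $x,y$ and omit them from the notation. The sender picks the pair $(u,j)$ minimizing $E_{u,j}/q(u)$ and sends $j$. Each pair is picked with probability $q(u)/J$. The receiver picks the $u'$ minimizing $E_{u',j}/\bar q(u')$.

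Both pick a given $(u,j)$ with probability
$$\Big(\sum_{u',j'}\max\Big\{\frac{q(u')}{q(u)},\ \mathbf 1[j'=j]\frac{\bar q(u')}{\bar q(u)}\Big\}\Big)^{-1}\ge\Big(\frac J{q(u)}+\frac1{\bar q(u)}\Big)^{-1}.$$
Given the sender's choice, the receiver is therefore correct with probability at least $(1+q(u)/(J\bar q(u)))^{-1}$. ∎

**Lemma 2 (greedy menus).** *Let $0<\epsilon<1$ and $K'=\lceil K\ln(1/\epsilon)\rceil$. With $K'|\mathcal Y|$ calls one finds sets $B_y\subseteq\mathcal A$ of size at most $K'$ such that $\mathbb E\max_{a\in B_Y}r(X,a)\ge V(K)-\epsilon$.*

*Proof.* Fix $y$, and take expectations given $Y=y$. Start with $v\equiv0$. Repeatedly add an action $a$ maximizing $\mathbb E(r(X,a)-v(X))_+$, and replace $v$ by $\max\{v,r(\cdot,a)\}$.

Let $g$ be an optimal $K$-message receiver, and put $v^\star(x)=\max_m r(x,g(m,y))$. Since
$$v^\star\le v+\sum_m\big(r(\cdot,g(m,y))-v\big)_+,$$
each step gains at least $(\mathbb Ev^\star-\mathbb Ev)/K$. After $K'$ steps the deficit is at most $\epsilon$. Now average over $y$. ∎

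### B.2 Upper bounds in T1 and T2

**The second-look learner.** Compute the menus of Lemma 2. The sender generates and conveys $U=Y'$ by Lemma 1, and also sends the index of the best action for $X$ in $B_{Y'}$. The learner samples the shared randomness and fixes it in the protocol.

Because $(X,Y')\sim P$, this protocol has $JK'$ messages and expected value at least
$$V(K)-\epsilon-\mathbb E\min\{1,2^{\imath}/J\},\qquad \imath=\log\frac{P(Y'|X)}{\bar P(Y'|Y)},\tag{2}$$
where $\bar P(z|y)=\sum_xP(x|y)P(z|x)$.

The variable $\imath$ is a sum of $n$ bounded i.i.d. terms of mean $\Gamma$. Take $\epsilon=1/n$ and $J=\lceil2^{n\Gamma+\sqrt{n\log n}}\rceil$. By Chebyshev's inequality the loss in (2) is $o(1)$. This proves T2.A and $D(R,\theta)\le R+\Gamma$, with $2^{O(n)}$ calls.

**The library learner.** It remains to show $D(R,\theta)\le\max\{R,H_0-\theta\}$. For every $y$ and every $T\subseteq\mathcal X$ with $|T|\le2^{n\theta}$, obtain an action $a_{y,T}$ maximizing $\sum_{x\in T}P(x|y)r(x,a)$. This takes $2^{O(n)2^{n\theta}}$ calls.

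The learner knows the profiles of these actions, so it can find the best protocol that uses only them without further calls. We show that a good one exists. All estimates are uniform in the task.

*Step 1: the sender can estimate how informative its message is.* Let $(f,g)$ attain $V(K)$. Put $M=f(X)$, $\sigma=-\log P(M|Y)$ and $\bar\sigma(x)=\mathbb E[\sigma|X=x]$.

The variable $\sigma_i=-\log P(M|X_i,Y)$ does not depend on $Y_i$. By Bayes' rule,
$$\sigma-\sigma_i=\log P(X_i|M,Y)-\log P(X_i|Y).$$
Both terms have second moment $O(1)$, because $X_i$ has a fixed alphabet and $v\log^2v$ is bounded on $[0,1]$. The $Y_i$ are independent given $X$, so the Efron–Stein inequality gives
$$\mathbb E(\sigma-\bar\sigma(X))^2\le\sum_i\mathbb E(\sigma-\sigma_i)^2=O(n).$$
Put $\Delta=n^{2/3}$. With probability $1-o(1)$,
$$|\sigma-\bar\sigma(X)|\le\Delta,\qquad\sigma\le\log K+\Delta,\qquad P(X|Y)\ge2^{-nH_0-\Delta}.\tag{3}$$
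The second inequality fails with probability at most $2^{-\Delta}$, and the other two follow from Chebyshev's inequality.

*Step 2: add a hash.* Give every state an independent uniform bit string. Let $W(x)$ be its prefix of length
$$b(x)=\lceil(nH_0-n\theta-\bar\sigma(x))_++3\Delta\rceil=O(n).$$
Put $U(x)=(f(x),W(x))$ and
$$T(u,y)=\{x':U(x')=u,\ P(x'|y)\ge2^{-nH_0-\Delta}\}.$$

Fix $(x,y)$ satisfying (3). At most $2^{nH_0+\Delta-\sigma}$ states $x'$ have $f(x')=f(x)$ and $P(x'|y)\ge2^{-nH_0-\Delta}$. Each of them other than $x$ has the hash $W(x)$ with probability at most $2^{-b(x)}$. So the expected number of other states in $T(U(x),y)$ is at most $2^{n\theta-\Delta}$. By Markov's inequality we can fix the strings so that, with probability $1-o(1)$,
$$X\in T(U,Y)\quad\text{and}\quad|T(U,Y)|\le2^{n\theta}.\tag{4}$$

*Step 3: convey $U$.* The sum of $2^{-|w|}$ over the possible strings $w$ is $O(n)$. Hence $P(W|M,Y)\ge2^{-b(X)-\Delta}$ except with probability $O(n)2^{-\Delta}$. Together with (3), this gives with probability $1-o(1)$
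$$-\log P(U|Y)\le\sigma+b(X)+\Delta\le n\max\{R,H_0-\theta\}+O(\Delta).$$
Lemma 1 therefore conveys $U$ at rate $\max\{R,H_0-\theta\}+o(1)$ with error $o(1)$.

The receiver plays $a_{y,T(u,y)}$, or any library action if the set is too large. The engineered protocol plays a single action throughout $T(u,y)$, so $a_{y,T(u,y)}$ earns at least as much on that set. By (4), the value is at least $V(K)-o(1)$. ∎

### B.3 The learner does not find the shared dictionary

From here on we use the tasks (1), with $K\ge2$ and $|\mathcal Z|,K\le2^{O(n)}$. Call the actions $(z,\ell_z,k)$ *planted*. The transcript of a one-way protocol is its message.

**Lemma 3.** *Suppose a learner makes at most $Q$ calls and outputs a protocol from a fixed class whose members have at most $J$ transcripts. Let $V^0$ be the best value in that class on the decoy task. Then the learner's expected value on the planted task is at most*
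$$\mathbb EV^0+|\mathcal Z|(Q+J|\mathcal Y|)/L.$$

*Proof.* A run *touches* an action if the planner returns it or the output protocol uses it. A run touches at most $Q+J|\mathcal Y|$ actions.

For each $z$, consider a modified run with the same coins, in which the planner ignores the planted actions of all cells other than $z$. Halt it if it exceeds the budgets. This run is determined by the coins, the indices and decoy dictionaries of the other cells, and the $L$ dictionaries of cell $z$ after planting.

Given $\ell_z$, those $L$ dictionaries are i.i.d. uniform and independent of the other listed data. So the modified run is independent of $\ell_z$. It touches a planted action of cell $z$ with probability at most $(Q+J|\mathcal Y|)/L$.

Suppose the true run touches a planted action, and let $z$ be the cell of the first one. Up to and including that moment, every planner answer is an action allowed in the modified run for $z$. The two runs therefore agree up to that moment, and the modified run touches the same action. A union bound over $z$ gives the second term.

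If no planted action is touched, the output has the same value on the decoy task, and that value is at most $V^0$. ∎

### B.4 Success on the decoy task requires a predictable receiver

Say that $(z,\ell,k)$ *fits* $x$ if $d_{z,\ell}(x)=k$ in the decoy task. We need a bound that holds for all protocols at once. There are too many receivers for a direct union bound, so we replace each by a short sample of its decisions.

For $n\ge2$ put
$$\epsilon=\frac1n,\qquad\alpha=\ln\frac{2|\mathcal X|}\epsilon,\qquad\beta=\ln(|\mathcal Y||\mathcal A|),\qquad t=\frac\alpha{\epsilon^3}=O(n^4),\qquad s=\frac\beta{\epsilon^3}.$$
Write $P_T(x|y)=\Pr[X=x\mid Y=y,X\in T]$.

**Lemma 4.** *With probability at least $1-\epsilon$, the decoy dictionaries have the following property. Let $T\subseteq\mathcal X$ be nonempty, let $G:\mathcal Y\to\mathcal A$, and let $(\tilde X,\tilde Y)$ be any pair such that $\tilde X$ has law $P_T(\cdot|y)$ given $\tilde Y=y$. Then there is $F\subseteq T\times\mathcal A$ with $|F|\le t|T|$ and*
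$$\Pr\big[G(\tilde Y)\text{ fits }\tilde X,\ \ P_T(\tilde X|\tilde Y)\le1/s,\ \ (\tilde X,G(\tilde Y))\notin F\big]\le1/K+2\epsilon.$$

*Proof.* Let $j=|T|$. If $j\alpha<\beta$, the middle event alone has probability at most $j/s\le\epsilon^3$, and we take $F=\emptyset$. Otherwise put
$$N=\Big\lfloor\frac{j\alpha}\beta\Big\rfloor\ge\frac{j\alpha}{2\beta},\qquad\tau=\frac{\epsilon^2}{j\alpha}.$$

*Step 1: a union bound over samples.* For a sequence $(y_i,a_i)_{i\le N}$ with all $P(T|y_i)>0$, define
$$\hat w(x,a)=\frac1N\sum_i\mathbf 1[a_i=a]\,P_T(x|y_i)\,\mathbf 1[P_T(x|y_i)\le1/s],$$
$$\Psi=\sum_{(x,a):\,a\text{ fits }x}\min\{\hat w(x,a),\tau\}.$$

Group the terms of $\Psi$ by $(x,z,\ell)$. Each group depends only on $d_{z,\ell}(x)$, so the groups are independent. Their ranges are at most $\tau$ and sum to at most $\sum\hat w\le1$, so their squared ranges sum to at most $\tau$. The mean of $\Psi$ is at most $1/K$. Hoeffding's inequality gives
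$$\Pr[\Psi>1/K+\epsilon]\le e^{-2\epsilon^2/\tau}=e^{-2j\alpha}.$$

For each $j$ there are at most $|\mathcal X|^je^{N\beta}\le|\mathcal X|^je^{j\alpha}$ choices of the set and the sequence. The total failure probability is thus at most $\sum_{j\ge1}(\epsilon/2)^j\le\epsilon$. Fix dictionaries for which $\Psi\le1/K+\epsilon$ for every choice.

*Step 2: sample the receiver.* Draw the $y_i$ as independent copies of $\tilde Y$, and put $a_i=G(y_i)$. Then
$$w(x,a):=\mathbb E\hat w(x,a)=\Pr[\tilde X=x,\ G(\tilde Y)=a,\ P_T(\tilde X|\tilde Y)\le1/s].$$
Let $F=\{(x,a):w(x,a)>\epsilon\tau\}$. Then $|F|\le1/(\epsilon\tau)=tj$.

Each $\hat w$ is an average of $N$ i.i.d. variables in $[0,1/s]$, so $\mathbb E\hat w^2\le w^2+w/(Ns)$. Also $Ns\tau\ge1/(2\epsilon)$, and $(v-\tau)_+\le v^2/(4\tau)$ for all $v$. Outside $F$ it follows that
$$\mathbb E(\hat w-\tau)_+\le\frac w4\Big(\frac w\tau+\frac1{Ns\tau}\Big)\le\epsilon w.$$
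Hence $w\le\mathbb E\min\{\hat w,\tau\}+\epsilon w$ outside $F$. Summing over the fitting pairs outside $F$ gives at most $\mathbb E\Psi+\epsilon\le1/K+2\epsilon$. ∎

The next two lemmas assume, for constants $\theta\ge0$ and $\delta>0$, that
$$\log L\le2^{n\theta+o(n)},\qquad J\le2^{n(H_0-\theta-\delta)}.\tag{5}$$
Put $\xi=2^{-n(H_0-\delta/2)}$. The law of large numbers and (5) give
$$\Pr[P(X|Y)>\xi]=o(1),\qquad J\beta\xi\le2^{-n\delta/2+o(n)}.\tag{6}$$

**Lemma 5 (predictability).** *Assume (5) and the property in Lemma 4. Consider any one-way or two-way protocol with at most $J$ transcripts, and let $A$ be its action. There are lists $\mathcal L(x,\pi)$, consisting of actions with decoy reward $1$ at $x$, such that $\mathbb E|\mathcal L(X,\Pi)|\le2t$ and the protocol's decoy value is at most*
$$1/K+\Pr[A\in\mathcal L(X,\Pi)]+o(1).$$
*The error term is uniform in the protocol.*

*Proof.* The inputs producing a transcript $\pi$ form a rectangle $T_\pi\times T_\pi'$. Let $\nu=\lceil\log(|\mathcal X|/\epsilon)\rceil=O(n)$. For $i\in[\nu]$ put
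$$T_{\pi,i}=\{x:2^{-i}<\Pr[X=x|\Pi=\pi]\le2^{1-i}\}.$$
The probability that $X$ lies in none of the sets $T_{\Pi,i}$ is at most $|\mathcal X|2^{-\nu}\le\epsilon$. In that case let the list be empty.

Condition on a rectangle $T\times T_\pi'$ with $T=T_{\pi,i}$ nonempty. The law of $X$ given $Y=y$ is then $P_T(\cdot|y)$. Apply Lemma 4 with $G$ equal to the receiver's rule after $\pi$. For $x\in T$ put
$$\mathcal L(x,\pi)=\{a:(x,a)\in F,\ r(x,a)=1\}.$$
Each $x\in T$ has conditional probability at most $2/|T|$, so the expected list size is at most $2t$.

Call $(x,y)$ *exposed* if $P_T(x|y)>1/s$ in its rectangle. For each $y$, at most $J\nu s$ states are exposed. By (6), the probability of exposure is at most
$$\Pr[P(X|Y)>\xi]+J\nu s\xi=o(1).$$
A successful action fits the state. By Lemma 4, the successes in these rectangles that are neither exposed nor listed have total probability at most $1/K+2\epsilon$. ∎

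### B.5 Lower bounds in T1 and T2

Call the cells *$\gamma$-spread* if, for every $z$ and every $x\in S_z$,
$$\Pr\big[P(S_z|Y)>2^{-\gamma}\mid X=x\big]\le n^{-5}.$$

**Lemma 6 (the cost of prediction).** *Assume (5), that the cells are $\gamma$-spread, and that $J=o(K2^\gamma)$. Then $\mathbb E\,V(J)\le1/K+o(1)$ on the decoy task.*

*Proof.* For $a=(z,\ell,k)$ let
$$\omega(a,y)=\sum_{x:\,P(x|y)\le\xi}P(x|y)\,r(x,a).$$
Over the choice of dictionaries, this is a sum of independent variables in $[0,\xi]$, with mean at most $P(S_z|y)/K$. Since $e^v\le1+2v$ on $[0,1]$, we have $\mathbb Ee^{\omega/\xi}\le e^{2\mathbb E\omega/\xi}$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$\omega(a,y)\le2P(S_z|y)/K+\xi(\beta+\ln n)\quad\text{for all }a,y.\tag{7}$$

Assume (7) and the property in Lemma 4, and take any one-way protocol with $J$ messages. Its transcript is a function of $X$, so the lists of Lemma 5 depend on $X$ alone. If $A\in\mathcal L(X)$, at least one of three events occurs.

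1. $P(X|Y)>\xi$. This has probability $o(1)$.
2. The cell of some action in $\mathcal L(X)$ has $P(S_z|Y)>2^{-\gamma}$. The cell of every listed action contains $X$, so this has probability at most $2tn^{-5}=o(1)$.
3. $P(X|Y)\le\xi$, the action $A$ succeeds, and its cell has $P(S_z|Y)\le2^{-\gamma}$. For each $y$ the receiver uses at most $J$ actions. By (6) and (7), this has probability at most $J\big(2^{1-\gamma}/K+\xi(\beta+\ln n)\big)=o(1)$.

Lemma 5 now gives the claim. ∎

**Cells for an arbitrary coupling.** Take $\mathcal Z=\mathcal Y$ and $\Delta=C_0\sqrt{n\log n}$. For $P(x,z)>0$, let $\psi(x,z)=\mathbb E[\log\bar P(z|Y)\mid X=x]$.

Given $X=x$, the variable $\log\bar P(z|Y)=\sum_i\log\bar p(z_i|Y_i)$ is a sum of independent terms, where $\bar p$ is the single-letter kernel. The terms are bounded by a constant depending only on $p$, because $\bar p(z_i|Y_i)\ge p(x_i|Y_i)p(z_i|x_i)>0$. Define
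$$S_z=\big\{x:\ \log P(z|x)\ge-nH(Y_1|X_1)-\Delta,\ \ \psi(x,z)\le-nH(Y_1'|Y_1)+\Delta\big\}.$$

The variables $\log P(Y|X)$ and $\psi(X,Y)$ are sums of bounded i.i.d. terms, with means $-nH(Y_1|X_1)$ and $-nH(Y_1'|Y_1)$. Hence $\Pr[X\in S_Y]\to1$. The engineered protocol of Section 3.2, with $z=Y$, shows that every planted task has $V(K)=1-o(1)$.

The first condition in $S_z$ gives, for every $y$,
$$\bar P(z|y)\ge P(S_z|y)\,2^{-nH(Y_1|X_1)-\Delta}.$$
Given $X=x\in S_z$, the second condition and Hoeffding's inequality give
$$\bar P(z|Y)\le2^{-nH(Y_1'|Y_1)+2\Delta}$$
with probability at least $1-n^{-5}$, once $C_0$ is large enough. Since $\Gamma=H(Y_1'|Y_1)-H(Y_1|X_1)$, the cells are $(n\Gamma-3\Delta)$-spread.

For a budget of $Q$ calls and $J$ messages, take $L=n|\mathcal Z|(Q+J|\mathcal Y|)$. The error term in Lemma 3 is then $1/n$.

**Proof of T2.B.** Let $J=\lfloor2^{n\Gamma-4\Delta}\rfloor$. Since $\theta<H_0-\Gamma$, condition (5) holds. Lemmas 3 and 6 bound the learner's expected value by $1/K+o(1)$. A silent receiver can guess the engineered message uniformly, so $V(1)\ge V(K)/K$. ∎

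**Proof of the lower bound in T1.** Here $1/K\to0$. Let $J=\lfloor2^{nR'}\rfloor$.

If $R'<\min\{R+\Gamma,H_0-\theta\}$, Lemmas 3 and 6 apply to the cells above. The learner has expected value $o(1)$ on the random planted task, and hence on some fixed one.

If $R'<R$, use the decoy task with the single cell $\mathcal X$ and $L=1$. Sending the entry of its only dictionary gives $V(K)=1$. The cell is $0$-spread, and (5) holds with $0$ in place of $\theta$, because $R'<H_0$. By Lemma 6, some realization has $V(J)=o(1)$, whatever the number of calls.

Therefore
$$D(R,\theta)\ge\max\{R,\min\{R+\Gamma,H_0-\theta\}\}=R+\min\{\Gamma,(H_0-R-\theta)_+\}.$$
This equals the smaller of the two upper bounds in B.2. ∎

### B.6 Proof of Corollary T2.C

Let $n_0=\lfloor c_0n-n^{2/3}\rfloor$. Use the planted task with $K=4$ and $L=2^{\lceil2^{\sqrt n}\rceil}$, whose cells are all subcubes with $n_0$ fixed coordinates. None of this depends on $c$.

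*Engineered upper bound.* If $c<c_0$, convey the first $\lceil n(c_0-c)/(1-c)\rceil$ coordinates by Lemma 1, at rate $c_0-c+o(1)$. If $c\ge c_0$, convey none. In either case the receiver knows at least $n_0$ coordinates with probability $1-o(1)$, and can name a cell containing $X$. Two more bits carry $d^\star(X)$.

*Engineered lower bound.* With probability $1-o(1)$ the receiver sees at most $cn+n^{2/3}$ coordinates. Every cell then has posterior probability at most $2^{-n(c_0-c)+o(n)}$. So $J$ messages give value at most $o(1)+J2^{-n(c_0-c)+o(n)}$.

*Learned upper bound.* Read the profiles of all actions $(z,1,k)$ in $2^{O(n)}$ calls. Convey the first $n_0$ coordinates by Lemma 1, at rate $c_0(1-c)+o(1)$. They specify a cell $z$, and two more bits carry $d_{z,1}(X)$.

*Learned lower bound.* Given $X=x\in S_z$, the variable $-\log P(S_z|Y)$ counts the fixed coordinates that are erased. It is binomial with parameters $n_0$ and $1-c$. By Hoeffding's inequality the cells are $\gamma$-spread with $\gamma=(1-c)n_0-n^{2/3}$. Here $H_0=1-c$, so every rate below $c_0(1-c)$ satisfies (5) with $\theta=0$. At such a rate, Lemmas 3 and 6 bound the value of every efficient learner by $1/4+o(1)$. ∎

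### B.7 Proof of T3

**Upper bound.** Fix a conversation with $(X_1,Z)\sim p$. Simulate $n$ independent copies of it, one round at a time, using Lemma 1. In each round, include the earlier messages in both agents' observations.

Round $j$ costs rate $I(X_1;U_j|Y_1,U_{<j})+o(1)$ if the sender speaks, and $I(Y_1;U_j|X_1,U_{<j})+o(1)$ if the receiver speaks. By the chain rule these sum to the cost of the conversation plus $o(1)$. The number of rounds is fixed, so the run agrees with an error-free run with probability $1-o(1)$.

In the error-free run, both agents hold a sequence $Z^n$ with $(X,Z^n)\sim P$. The sender names the best action in the menu $B_{Z^n}$ of Lemma 2, with $\epsilon=1/n$. This takes $o(n)$ further bits.

**Lower bound.** Suppose efficient learners match $K$ at a rate $R'<\Gamma_\leftrightarrow$. Then $R'<H_0$. Take $\mathcal Z=\mathcal Y$ and $L=2^{\lceil2^{\sqrt n}\rceil}$. Let $S_z$ consist of the $x$ for which the empirical law of the pairs $(x_i,z_i)$ is within $n^{-1/3}$ of $p$ in total variation. Every planted task has $V(K)=1-o(1)$, and (5) holds with $\theta=0$.

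*Step 1: the cell is almost known to both agents.* By Lemma 3, the best two-way protocol of rate $R'$ on the decoy task has expected value $1-o(1)$. So there are dictionaries with the property in Lemma 4 on which some such protocol has value $1-o(1)$. Since $K\to\infty$, Lemma 5 gives $\Pr[A\in\mathcal L(X,\Pi)]\to1$. By Markov's inequality, the list has size at most $nt$ with probability $1-o(1)$.

Let $Z^n\in\mathcal Y$ be the cell index of $A$. Then $X\in S_{Z^n}$ with probability $1-o(1)$, and Fano's inequality for lists gives
$$H(Z^n|X,\Pi)\le1+\log(nt)+o(1)\log|\mathcal Y|=o(n).$$
Let the receiver announce $Z^n$ at the end, and write $\Pi^+=(\Pi,Z^n)$. Given the earlier bits, each bit of $\Pi$ is determined by one of the two observations. So $H(\Pi|Y)+H(\Pi|X)\le nR'$, and
$$I(X;\Pi^+|Y)+I(Y;\Pi^+|X)=H(\Pi|Y)+H(\Pi|X)+H(Z^n|X,\Pi)\le nR'+o(n).\tag{8}$$

*Step 2: reduce to one coordinate.* We build a conversation about a single pair. The first speaker samples a uniform index $i$ and the variables $X_{<i},Y_{>i}$, independently of the pair, and announces them at zero cost. The agents place their pair at coordinate $i$. The sender privately samples $X_{>i}$ given $Y_{>i}$, and the receiver privately samples $Y_{<i}$ given $X_{<i}$. The resulting inputs have law $P$, and the agents run $\Pi^+$ on them.

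The cost of this conversation is
$$\frac1n\sum_i\big[I(X_i;\Pi^+|X_{<i},Y_{\ge i})+I(Y_i;\Pi^+|X_{\le i},Y_{>i})\big].$$
Given $(X_{<i},Y_{\ge i})$, the variables $Y_{<i}$ and $X_i$ are independent. So the first term in the bracket is at most $I(X_i;\Pi^+|X_{<i},Y)$. Similarly, the second is at most $I(Y_i;\Pi^+|X,Y_{>i})$. By the chain rule and (8), the cost is at most $R'+o(1)$.

*Step 3: correct the law.* With $i$ uniform, the law of $(X_i,Z_i)$ is the expected empirical law of $(X,Z^n)$, which is within $o(1)$ of $p$. The sender knows both variables. By a maximal coupling conditional on its observation, it can draw $Z$ with $(X_i,Z)\sim p$ and $\Pr[Z\ne Z_i]=o(1)$. Announcing $Z$ costs at most $H(Z|Z_i)=o(1)$. Hence $\Gamma_\leftrightarrow\le R'$, a contradiction.

**The equivalences.** We drop the subscript $1$, and write $\mu_W$ for the posterior of $X$ given a variable $W$.

*(1) implies (2).* Take a conversation of cost at most $\kappa$ with $(X,Z)\sim p$. Since $I(X;U)\ge I(X;Z)=I(X;Y)$,
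$$I(X;Y|U)=I(X;Y)+I(X;U|Y)-I(X;U)\le\kappa.$$
Apply Pinsker's inequality to this bound and to $I(X;U|Y)\le\kappa$. Both $\mu_U$ and $\mu_Y$ are within $O(\sqrt\kappa)$ of $\mu_{(U,Y)}$ in expected total variation. Hence $\mathbb E\|\mu_Y-\mu_U\|_1=O(\sqrt\kappa)$.

Draw $Y'$ from $p(\cdot|X)$, independently of $(Y,U)$ given $X$. Since $I(Y;U|X)\le\kappa$, the laws of $(U,Y)$ and $(U,Y')$ are within $O(\sqrt\kappa)$ in total variation. So $\mathbb E\|\mu_{Y'}-\mu_U\|_1=O(\sqrt\kappa)$ as well, and
$$\mathbb E\|\mu_Y-\mu_{Y'}\|_1=O(\sqrt\kappa).$$
The constants are absolute, so letting $\kappa\to0$ gives $\mu_Y=\mu_{Y'}$ almost surely. These two variables are i.i.d. given $X$, so they are a function of $X$.

*(2) implies (3).* Now $\mu_Y=\mu_{Y'}$, and therefore
$$I(Y;Y')\ge H(\mu_Y)\ge I(X;\mu_Y)=I(X;Y).$$
Hence $\Gamma=I(X;Y)-I(Y;Y')=0$.

*(3) implies (1).* This follows from $0\le\Gamma_\leftrightarrow\le\Gamma$. ∎
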